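# A NEWTON-TYPE PATH-FOLLOWING METHOD WITH DIMENSION-FREE MEAN ERROR $O(1/k^2)$ FOR BOX-CONSTRAINED LINEAR AND CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a closed proper convex function $f$ on $L^2$ of a probability space under the constraints $0\le u\le 1$. One iteration consists in minimizing $f$ plus a diagonal quadratic term. When $f$ is linear or convex quadratic on an affine subspace, this is a single linear system with the structure of a barrier Newton system. For every $R>0$ we construct a method of this kind, coupled with a smooth penalty whose parameter decreases like $k^{-2}$, such that in exact arithmetic

$$f(u_k)+R\int \operatorname{dist}(u_k,[0,1])\,d\mu\;\le\;\inf_{0\le u\le1}f(u)+\frac{CR}{k^2}.$$

The constant $C$ is absolute: it depends neither on $f$ nor on the number of variables, which may be infinite. The bounds on $u$ are enforced only in the mean. On $L^2(0,1)$ we prove that no deterministic method based on such subproblems can guarantee a better order than $k^{-2}$, and that none with scalar weights can guarantee a better order than $k^{-1}$. Applications are given to separable Lipschitz convex costs and to directed maximum flows.

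**Key words.** Convex minimization, Newton's method, penalty and barrier methods, path following, dimension-free complexity, lower bounds.

**AMS subject classifications.** 90C05, 90C25, 90C51, 90C60, 49M15

## 1. Introduction

Barrier and penalty methods for the convex problem

$$(P)\qquad \min\{f(u): 0\le u\le 1\}$$

replace the bounds by a smooth separable term depending on a parameter $\epsilon$, and apply Newton's method while $\epsilon$ runs through a sequence $\epsilon_k\to0$. If $f(u)=\frac12\langle Qu,u\rangle+\langle c,u\rangle$ on an affine space $\{Au=b_0\}$, and $f=+\infty$ elsewhere, every step solves a system

$$(1)\qquad (Q+\operatorname{diag}\lambda)u+A^*\eta=b-c,\qquad Au=b_0,$$

in which only the positive weights $\lambda$ and the vector $b$ change.

Alvarez and Pérez [1] pointed out the lack of a general theory for choosing $\epsilon_k$ together with the Newton iterations. They studied a continuous model in Hilbert space, whose trajectory minimizes at each time an approximating function perturbed by a decaying linear term. Their estimates do not involve the dimension, but time can be rescaled in a continuous model, so they do not count steps. We address the corresponding discrete question. How fast can $\epsilon_k$ decrease if one system (1) is solved per value of the parameter and the guarantee must hold in every dimension?

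Two answers are classical. With $m$ variables, interior-point methods reduce the duality gap by a factor $\delta$ in $O(\sqrt m\log(1/\delta))$ steps (Renegar [16]). Lee and Sidford [9] replace $m$ by the rank of the constraints, up to logarithms. These bounds deteriorate as the problem grows. On the other hand, splitting methods keep the weights fixed and need $O(1/\delta)$ steps in any Hilbert space (see Lions and Mercier [11], He and Yuan [6], Lieder [10]). Reweighting methods for $\ell_1$ and $\ell_\infty$ regression lie in between and retain a factor $m^{1/3}$ (Ene and Vladu [5]). The fast convergence results for Newton methods in function spaces require regularity of the solution (Hintermüller and Ulbrich [7], Weiser [19]). We know of no earlier bound for general linear programs that is both independent of the dimension and of smaller order than $1/\delta$.

We prove in §4 that $O(\delta^{-1/2})$ systems suffice when the violation of the bounds is measured in the mean. No nondegeneracy, strict feasibility or bound on $Q$ or $A$ is needed. This order improves on the splitting bound, and it improves on the $\sqrt m$ bound when $\delta$ is large compared with $1/m$. We prove in §5 that it is optimal among deterministic methods on $L^2(0,1)$ which access $f$ through such systems. In the same setting, §2 shows that scalar weights cannot beat the order $1/\delta$. Our constants are large, and we count exactly solved systems rather than arithmetic operations.

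The method is defined in §3. It differs from ordinary path following in two ways. First, the Hessian of the penalty is replaced by its *square root*. Second, the part of the linearization error that leaves a prescribed band is turned into a perturbation of the problem, which is then damped. As in [1], each iterate exactly minimizes a perturbed approximate problem. Here, however, the perturbation is replenished at every step, and the main task is to show that it remains of order $\epsilon_k$ in $L^1$.

Several ingredients come from earlier work. Perturbing a problem in order to lengthen interior-point steps is an idea of Mądry [12] for unit-capacity flows. It was developed by Kathuria, Liu and Sidford [8] and by Axiotis, Mądry and Vladu [2]. For such flows their iteration counts match the exponent we obtain, but each of their iterations solves a nonlinear flow problem. Our coordinates are those of Minty [13]. Our penalty is a periodic version of the smoothing of Smale [18] and Chen and Harker [3], which was recently used in [20] for long steps with nonlinear recentering. The use of monotonicity between consecutive iterates follows the analysis of Halpern's method in [10, 15]. The lower bounds use the resisting oracles of Nemirovski and Yudin [14].

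## 2. Preliminaries

**2.1. Basic assumptions.** Let $(\Omega,\mu)$ be a probability space and $H=L^2(\Omega,\mu)$, with norm $\|\cdot\|$. Scalar functions act on elements of $H$ pointwise, and $d\mu$ is omitted from integrals. Throughout, $f:H\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. We write

$$\mathcal B=\{u\in H:0\le u\le1\},\qquad V(u)=\int\operatorname{dist}(u,[0,1]).$$

Given $b\in H$ and $\lambda>0$ with $\lambda,1/\lambda\in L^\infty$, a *weighted solve* returns the unique point

$$(2)\qquad S_f(\lambda,b)=\operatorname{Argmin}\Big\{f(u)+\frac12\int\lambda u^2-\langle b,u\rangle:u\in H\Big\}.$$

It is characterized by $b-\lambda u\in\partial f(u)$. For linear and quadratic programs this is system (1).

A *deterministic $k$-step method* knows $f$ only through weighted solves. At stage $i=1,\dots,k$ it submits $(\lambda_i,b_i)$ and receives $S_f(\lambda_i,b_i)$. At stage $k+1$ it submits an output $\bar u\in H$. Each submission may be an arbitrary function of the previous answers.

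Both lower bounds use the following consequence of Lyapunov's convexity theorem [17, Theorem 5.5].

$(L)$ *Given finitely many integrable functions, a set $G\subset(0,1)$ of positive measure can be split into finitely many pieces, of any prescribed positive measures adding up to $|G|$, so that each function has the same mean on every piece as on $G$.*

**2.2. Methods with scalar weights.** For comparison we first consider methods in which every $\lambda_i$ is a constant function. This class contains the Douglas–Rachford method, with any step sizes and any form of extrapolation or averaging.

**PROPOSITION 2.1.** *Let $H=L^2(0,1)$. For every deterministic $k$-step method with scalar weights there is a closed affine subspace $\mathcal A$ meeting $\mathcal B$ such that, when $f$ is the indicator function of $\mathcal A$, either $\bar u\notin\mathcal A$ or $V(\bar u)\ge 1/(16(k+1))$.*

*Proof.* Split $(0,1)$ into sets $E_j,E_j'$, $1\le j\le k+1$, of equal measure, with unions $E$ and $E'$. After the submission at stage $j$, use $(L)$ to choose $\phi_j$ and $\psi_j$ with values $\pm1$ on $E_j$ and $E'_j$ respectively, and zero elsewhere, orthogonal to the constants and to all functions submitted so far. Put $\phi_{k+2}=\psi_{k+2}=0$ and

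$$e_0=\tfrac12 1_E+\tfrac14(\phi_1+\psi_1),\qquad e_j=\phi_j-\psi_j+\phi_{j+1}+\psi_{j+1}\quad(1\le j\le k+1).$$

These vectors are mutually orthogonal. The space $\mathcal A=e_0+\operatorname{span}\{e_1,\dots,e_{k+1}\}$ contains $e_0+\frac14\sum_{j\ge1}e_j=\frac12(1_E+\sum_j\phi_j)\in\mathcal B$.

The answer at stage $i$ is the projection of $b_i/\lambda_i$ onto $\mathcal A$. Since $b_i\perp e_j$ for $j\ge i$, it involves only $e_0,\dots,e_{i-1}$, which are already defined. The construction is therefore consistent.

If $\bar u\in\mathcal A$, its coefficient along $e_{k+1}$ vanishes. Since $\sum_j\psi_j$ is orthogonal to $e_1,\dots,e_k$, we get $\int_{E'}|\bar u|\ge\langle\bar u,\sum_j\psi_j\rangle=1/(8(k+1))$. Also $\int_{E'}\bar u=0$, so half of $\int_{E'}|\bar u|$ comes from the negative part of $\bar u$. $\square$

## 3. The approximation scheme and its variational characterization

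Fix $R>0$, put $\ell=\pi/2$, and rescale the problem by

$$u=\frac12+\frac x\pi,\qquad F(x)=\frac{\pi^2}{R}f(u).$$

The constraint becomes $|x|\le\ell$, and a weighted solve for $F$ amounts to one for $f$. To each pair $(x,s)$ with $s\in\partial F(x)$ we attach the coordinates

$$y=x+s,\qquad z=x-s.$$

For any two such pairs, monotonicity of $\partial F$ gives

$$(3)\qquad \|z-z'\|\le\|y-y'\|.$$

**3.1. The approximating family.** We parametrize the family by $a=\sqrt\epsilon\in(0,\frac12]$. With $\kappa=\sqrt{1-a^2}$, define for $z\in\mathbb R$

$$h(z,a)=\arcsin(\kappa\sin z),\qquad d(z,a)=\cos h(z,a)=\sqrt{\cos^2z+a^2\sin^2z},\qquad \beta(z,a)=\frac a{d(z,a)}.$$

Both $d$ and $\beta$ take values in $[a,1]$ and are nondecreasing in $a$. With primes denoting derivatives in $z$, we have $h'=\kappa\cos z/d$ and $h''=-a^2\kappa\sin z/d^3$. Consequently

$$(4)\qquad 1-h'^2=\beta^2,\qquad |d'|\le1,\qquad |h''|\le\frac{a^2}{d^3},\qquad \Big|\frac{\partial h}{\partial a}\Big|=\frac{\beta|\sin z|}{\kappa}\le\frac{2\beta}{\sqrt3}.$$

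Since $|h'|\le\kappa<1$, the conditions $\Phi_a(0)=0$ and

$$\Phi_a'\Big(\frac{z+h(z,a)}2\Big)=\frac{z-h(z,a)}2$$

define a smooth strongly convex function $\Phi_a$, with $\Phi_a''=(1-h')/(1+h')$. This is our penalty. It satisfies $\tan\Phi_a'(x)=\frac{1-\kappa}{1+\kappa}\tan x$. For small $\epsilon$ it thus behaves inside the box like the barrier $-\frac\epsilon4\ln\cos x$ (compare [9]), and outside the box like a piecewise linear penalty.

We shall also use

$$D=\frac{h'}{1+\beta},\qquad q=1+\frac1\beta=1+\frac da,\qquad \tau=\frac{a\beta}{30}.$$

It follows from (4) that

$$(5)\qquad D^2=\frac{1-\beta}{1+\beta},\qquad h'-D=\beta D,\qquad \frac{1-D}{1+D}=\sqrt{\frac{1-h'}{1+h'}}\in\Big[\frac a2,\frac2a\Big].$$

**3.2. The iteration.** All parameters are fixed in advance:

$$(6)\qquad K=2160,\qquad a_k=\frac K{2(k+K)},\qquad \epsilon_k=a_k^2,\qquad \gamma_k=\frac4{k+K+4}.$$

Start from $x_0=S_F(1,0)$ and $s_0=-x_0$, so that $y_0=0$. Put $r_0=0$ and $p_0=-h(z_0,a_0)$.

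Given $z_k$ and $p_k$, write $a=a_{k+1}$ and $\gamma=\gamma_{k+1}$. Find the pair $(x_{k+1},s_{k+1})$ in the graph of $\partial F$ that satisfies

$$(N_1)\qquad y_{k+1}=h(z_k,a)+D(z_k,a)(z_{k+1}-z_k)+(1-\gamma)p_k.$$

Then compute the error made in replacing $h$ by this affine model,

$$\hat r=h(z_k,a)+D(z_k,a)(z_{k+1}-z_k)-h(z_{k+1},a).$$

Let $r_{k+1}$ be the pointwise projection of $\hat r$ onto $[-\tau(z_{k+1},a),\tau(z_{k+1},a)]$, and set

$$(N_2)\qquad p_{k+1}=(1-\gamma)p_k+\hat r-r_{k+1}.$$

With $p_k=0$ and $h'$ in place of $D$, equation $(N_1)$ would be Newton's linearization of the optimality condition $y=h(z,a)$ for $F+\int\Phi_a$. By (5), the use of $D$ replaces the weight $\Phi_a''$ by its square root.

**PROPOSITION 3.1.** *The iteration is well defined, and each step requires one weighted solve. For all $k\ge0$,*

$$(7)\qquad y_k=h(z_k,a_k)+r_k+p_k,\qquad |r_k|\le\tau(z_k,a_k).$$

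*Moreover, with $e_k=(p_k+r_k)/2$,*

$$x_k=\operatorname{Argmin}\Big\{F(x)+\int\Phi_{a_k}(x-e_k)-\langle e_k,x\rangle:x\in H\Big\}.$$

*Proof.* Equation $(N_1)$ has the form $x+s=D(x-s)+w$ with $w\in H$ known. Equivalently, $s=b-\lambda x$ with $\lambda=(1-D)/(1+D)$ and $b=w/(1+D)$. By (5) these data are admissible in (2), so $x_{k+1}=S_F(\lambda,b)$.

Relation (7) holds by construction. It gives $x_k-e_k=(z_k+h(z_k,a_k))/2$ and $e_k-s_k=(z_k-h(z_k,a_k))/2$. Hence $s_k+\Phi_{a_k}'(x_k-e_k)-e_k=0$, which is the required optimality condition. $\square$

## 4. Asymptotic behavior of the iterates

**4.1. Scalar inequalities.** The analysis is carried out at each point of $\Omega$ separately, and different points interact only through (3). This is why the dimension plays no role. In this subsection $a\in(0,\frac12]$ is fixed and omitted from the notation.

By (5), $1-(1+\beta)D^2=\beta$. Completing the square, we obtain for all real $v$ and $\rho$

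$$(8)\qquad v^2-(Dv-\rho)^2+q\rho^2=\beta v^2+\frac{(\rho+\beta Dv)^2}\beta\;\ge\;\beta v^2.$$

The next result shows that $\beta v^2$ controls both the retained and the discarded part of the error, *however long the step $v$ may be*.

**PROPOSITION 4.1.** *Let $z,v\in\mathbb R$ and $\hat r=h(z)+D(z)v-h(z+v)$. Let $r$ be the projection of $\hat r$ onto $[-\tau(z+v),\tau(z+v)]$, and put $\xi=\hat r-r$. Then*

$$(9)\qquad \Big(q(z+v)+\frac14\Big)r^2+\frac a{30}\big(|\xi|+\xi^2\big)\le\beta(z)v^2.$$

*Proof.* Quantities marked with $+$ are evaluated at $z+v$, and the others at $z$. Put $t=|v|/a$. We always have $|\hat r|=|r|+|\xi|$ and $|\hat r|\le2|v|$. If $|v|\le d/2$, then (4) gives

$$|h(z+v)-h(z)-h'(z)v|\le\int_0^{|v|}\frac{a^2(|v|-\eta)}{(d-\eta)^3}\,d\eta=\frac{a^2v^2}{2d^2(d-|v|)}\le\beta^3|v|t.$$

Since $h'-D=\beta D$, it follows that

$$(10)\qquad |\hat r|\le\beta|v|\,(|D|+\beta t)\qquad\text{whenever }|v|\le d/2.$$

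*Case 1: $t\le1/10$.* Then (10) applies, and $q^+\le q+t$ because $|d'|\le 1$. Using $qD^2=1/\beta-1$ and $q\beta\le2$, we find

$$\Big(q^++\frac14\Big)\hat r^2\le\beta^2v^2\Big[\frac1\beta-1+4t+2t^2+\Big(t+\frac14\Big)(1+t)^2\Big]\le\beta v^2.$$

If $\xi\ne0$ then $|r|=\tau^+$. Thus $\hat r^2=r^2+2\tau^+|\xi|+\xi^2$ in all cases. Since $q^+\tau^+\ge a/30$ and $q^+\ge1$, inequality (9) follows.

*Case 2: $t>1/10$.* If $|v|\le d/2$, then (10) gives $a|\hat r|\le\beta v^2(1+t)/t\le11\beta v^2$. If $|v|>d/2$, then $a|\hat r|\le2a|v|\le4\beta v^2$. In both situations $a\hat r^2\le4av^2\le4\beta v^2$. Finally, $(q^++\frac14)|r|\le(q^++\frac14)\tau^+\le\frac94\cdot\frac a{30}$. The left side of (9) is therefore at most

$$\frac a{30}\Big(\frac94|\hat r|+\hat r^2\Big)\le\frac1{30}\Big(\frac{99}4+4\Big)\beta v^2\le\beta v^2.\qquad\square$$

We also need to convert the decomposition (7) into a bound on the error.

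**PROPOSITION 4.2.** *Let $y=h(z)+r+p$ with $z,r,p\in\mathbb R$ and $|r|\le\tau(z)$. Put $x=(y+z)/2$ and $s=(y-z)/2$. Then*

$$(11)\qquad sx+\ell|s|+\pi(|x|-\ell)_+\le5a^2+\pi\big(|p|+p^2\big).$$

*Proof.* We have

$$\pi(|x|-\ell)_+\le\max_{j\in\mathbb Z}\Big(j\pi x-\frac{j^2\pi^2}2\Big)=\frac{x^2-\operatorname{dist}(x,\pi\mathbb Z)^2}2,\qquad \ell|s|\le\frac{s^2+\ell^2-\operatorname{dist}(s,\ell+\pi\mathbb Z)^2}2.$$

Hence the left side of (11) is at most

$$\Gamma(y,z):=\tfrac12\big[y^2+\ell^2-\operatorname{dist}(x,\pi\mathbb Z)^2-\operatorname{dist}(s,\ell+\pi\mathbb Z)^2\big].$$

Both $\Gamma$ and the hypotheses are invariant under $z\mapsto z+2\pi$ and under a simultaneous change of all signs. To bound $\Gamma$ we may thus assume $0\le z\le\pi$.

Put $\bar h=\min(z,\pi-z)$ and $\sigma=\bar h-h(z)$, so that $0\le h(z)\le\bar h\le\ell$. The cosine is concave, decreasing and nonnegative on $[0,\ell]$. Therefore

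$$\frac{\sigma d}2\le\int_{h(z)}^{\bar h}\cos\eta\,d\eta=(1-\kappa)\sin z\le\sigma d.$$

Since $a^2/2\le1-\kappa\le a^2$ and $\sin z\ge1-|\cos z|\ge1-d$, this gives

$$\tau-\frac{a^2}2\le\frac{a^2}{2d}-\frac{a^2}2\le\sigma\le\frac{2a^2}d.$$

We can therefore write $y=\tilde y+e$ with $|\tilde y-h(z)|\le\sigma$ and $|e|\le|p|+a^2/2$.

We have $-\ell\le\tilde y\le\bar h$, so the pair $(\tilde x,\tilde s)$ attached to $(\tilde y,z)$ satisfies $|\tilde x|\le\ell$ and $-\pi\le\tilde s\le0$. Using $\tilde y\ge\bar h-2\sigma$ and $\ell-h\le\ell\cos h$, we obtain

$$\Gamma(\tilde y,z)=\tilde s(\tilde x-\ell)=\tfrac14(\bar h-\tilde y)(\pi-\bar h-\tilde y)\le\sigma\,(\ell-h(z))\le\sigma\ell d\le\pi a^2.$$

Each of the two functions $\frac12\operatorname{dist}^2$ is $\ell$-Lipschitz, and $|\tilde y|\le\ell$. Thus $\Gamma(y,z)\le\pi a^2+\pi|e|+e^2/2$, which is at most the right side of (11). $\square$

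**4.2. The rate of convergence.** We can now prove the main result.

**THEOREM 4.3.** *Let $(\Omega,\mu)$ be any probability space, let $f$ be closed, proper and convex on $L^2(\Omega,\mu)$, and let $R>0$. The points $u_k=\frac12+x_k/\pi$ generated by $(N_1)$–$(N_2)$ require $k+1$ weighted solves and satisfy*

$$(12)\qquad f(u_k)+R\,V(u_k)\le\inf_{\mathcal B}f+\frac{3R}{(1+k/K)^2},\qquad K=2160.$$

*Proof.* We first show that

$$(13)\qquad \int\big(|p_k|+p_k^2\big)\le32\,\epsilon_k.$$

Put $g_k=y_k-p_k$. By (7), $|g_k|\le\ell+1/60\le2$. Define

$$\theta_k=\frac{\gamma_k}{1-\gamma_k}=\frac4{k+K}=\frac{a_k}{270},\qquad q_k=q(z_k,a_k),$$

$$M_k=p_k^2+2p_kg_k,\qquad P_k=M_k+5|p_k|,\qquad W_k=\Big(q_k+\frac14\Big)r_k^2+\theta_kP_k.$$

These functions are integrable, and $P_k\ge|p_k|+p_k^2$.

Fix $k$. Write $a,\gamma,\theta$ for the parameters of index $k+1$, and let $h,D,\beta,q$ be evaluated at $(z_k,a)$. Put

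$$v=z_{k+1}-z_k,\qquad\rho=g_k-h,\qquad\xi=\hat r-r_{k+1}.$$

From $(N_1)$, $(N_2)$ and (7),

$$y_{k+1}-y_k=Dv-\rho-\gamma p_k,\qquad Dv-\rho=g_{k+1}+\xi-g_k,\qquad p_{k+1}=(1-\gamma)p_k+\xi.$$

*The damping of the perturbation.* Expanding $M_{k+1}$ with the last two relations gives

$$(1-\gamma)\big[2p_k(Dv-\rho)-\gamma p_k^2\big]=M_{k+1}-(1-\gamma)M_k-\xi^2-2\xi g_{k+1}.$$

Hence

$$v^2-(y_{k+1}-y_k)^2=v^2-(Dv-\rho)^2+\theta M_{k+1}-\gamma M_k-\theta\big(\xi^2+2\xi g_{k+1}\big).$$

Now use (8), the bound $|g_{k+1}|\le2$, and $\theta|p_{k+1}|\le\gamma|p_k|+\theta|\xi|$. We obtain

$$v^2-(y_{k+1}-y_k)^2\ge\beta v^2-q\rho^2+\theta P_{k+1}-\gamma P_k-\theta\big(\xi^2+9|\xi|\big).$$

Since $9\theta=a/30$, Proposition 4.1 yields

$$(14)\qquad W_{k+1}\le v^2-(y_{k+1}-y_k)^2+q\rho^2+\gamma P_k.$$

*The change of parameter.* Let $\Delta=a_k-a_{k+1}$ and $\beta_k=\beta(z_k,a_k)$. By (4) and the monotonicity of $\beta$ and $d$ in $a$,

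$$|\rho|\le|r_k|+\frac2{\sqrt3}\beta_k\Delta,\qquad q\le q_k+\frac1{a_{k+1}}-\frac1{a_k}=q_k+\frac2K.$$

In particular $q\beta_k\le2+2/K$, and so

$$q\rho^2\le\Big(q_k+\frac2K\Big)r_k^2+5|r_k|\Delta+3\Delta^2\le\Big(q_k+\frac2K+\frac18\Big)r_k^2+53\Delta^2.$$

Moreover $\gamma(q_k+\frac14)\le\theta_k\cdot2/a_k=16/K$, and $18/K\le1/8$. Consequently

$$q\rho^2\le(1-\gamma)\Big(q_k+\frac14\Big)r_k^2+53\Delta^2.$$

We also have $\gamma P_k=(1-\gamma)\theta P_k\le(1-\gamma)\theta_kP_k$. Inserting these two bounds in (14), integrating, and using (3), we arrive at

$$(15)\qquad \int W_{k+1}\le(1-\gamma_{k+1})\int W_k+53\,(a_k-a_{k+1})^2.$$

*Summation.* Put $n=k+K$ and $\Pi_k=(n+1)(n+2)(n+3)(n+4)$. Then $(1-\gamma_{k+1})\Pi_{k+1}=\Pi_k$ and $\Delta=K/(2n(n+1))$. Since $(1+5/K)^4\le1.01$, inequality (15) gives

$$\Pi_{k+1}\int W_{k+1}\le\Pi_k\int W_k+14K^2.$$

Initially $r_0=0$ and $M_0=-g_0^2\le0$, so $W_0\le5\ell\theta_0=10\pi/K$ and $\Pi_0\int W_0\le32K^3$. Hence $\Pi_k\int W_k\le32K^2n$, and

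$$\int P_k\le\frac1{\theta_k}\cdot\frac{32K^2}{n^3}=\frac{8K^2}{n^2}=32\,\epsilon_k.$$

This proves (13).

*Conclusion.* Let $w\in H$ with $|w|\le\ell$. Since $s_k\in\partial F(x_k)$,

$$F(x_k)\le F(w)+\langle s_k,x_k-w\rangle\le F(w)+\int\big(s_kx_k+\ell|s_k|\big).$$

By (7), Proposition 4.2 and (13),

$$F(x_k)+\pi\int(|x_k|-\ell)_+\le F(w)+(5+32\pi)\epsilon_k.$$

The second term on the left equals $\pi^2V(u_k)$. Multiplying by $R/\pi^2$ and noting that $(5+32\pi)/(4\pi^2)<3$, we obtain (12). $\square$

When the bounds admit a bounded multiplier, the two errors in (12) can be separated.

**COROLLARY 4.4.** *Suppose that $\hat u$ solves $(P)$ and that some $\hat s\in\partial f(\hat u)$ satisfies $\|\hat s\|_\infty\le R/2$ and $\langle\hat s,w-\hat u\rangle\ge0$ for all $w\in\mathcal B$. Then*

$$V(u_k)\le\frac6{(1+k/K)^2},\qquad|f(u_k)-f(\hat u)|\le\frac{3R}{(1+k/K)^2}.$$

*Proof.* Taking for $w$ the projection of $u_k$ onto $\mathcal B$ gives $f(u_k)\ge f(\hat u)+\langle\hat s,u_k-w\rangle\ge f(\hat u)-\frac R2V(u_k)$. Both estimates now follow from (12). $\square$

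EXAMPLE 1. *Linear and quadratic programming.*

Let $f$ be linear or convex quadratic on an affine subspace of $\mathbb R^m$, and $+\infty$ elsewhere. Impose $X_i\in I_i$, where $I_i$ is a compact interval of length $L_i>0$, and choose penalties $R_i>0$. Map each $I_i$ onto $[0,1]$, and take $\Omega=\{1,\dots,m\}$, $R=\sum_iR_iL_i$ and $\mu(\{i\})=R_iL_i/R$. After $k+1$ systems (1), Theorem 4.3 gives a point $X$ which satisfies the equality constraints and

$$(16)\qquad f(X)+\sum_iR_i\operatorname{dist}(X_i,I_i)\le\inf_{\prod_i I_i}f+\frac{3\sum_iR_iL_i}{(1+k/K)^2}.$$

EXAMPLE 2. *Separable convex costs.*

Let $\varphi:\Omega\times\mathbb R\to\mathbb R$ be measurable in its first variable, and convex and $L$-Lipschitz in its second, with $\varphi(\cdot,0)$ integrable. Put $J(u)=f(u)+\int\varphi(\cdot,u)$. Because Theorem 4.3 allows a continuum of variables, the classical linearization of separable costs loses nothing here.

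**PROPOSITION 4.5.** *For every $R>0$, using $k+1$ weighted solves for $f$ alone, together with pointwise operations and one-dimensional integrals, one obtains $u_k$ such that*

$$J(u_k)+R\,V(u_k)\le\inf_{\mathcal B}J+\frac{3(R+2L)}{(1+k/K)^2}.$$

*Proof.* Work on $\Omega\times[0,1]$. Let a bar denote integration in $t\in[0,1]$, and let $\varphi'$ be the right derivative of $\varphi$ in $t$. Define

$$\tilde f(U)=f(\bar U)+\int\big(\varphi(\cdot,0)+\overline{\varphi'U}\big).$$

For $w\in\mathcal B$, the function $U=1_{\{t\le w\}}$ satisfies $\tilde f(U)=J(w)$. If $0\le U\le1$, then $\varphi(\cdot,\bar U)\le\varphi(\cdot,0)+\overline{\varphi'U}$, because $\varphi'$ is nondecreasing. Comparing an arbitrary $U$ with its truncation to $[0,1]$ therefore gives

$$J(\bar U)\le\tilde f(U)+2L\,V(U),\qquad V(\bar U)\le V(U).$$

The estimate follows from Theorem 4.3 applied to $\tilde f$ with penalty $R+2L$, on taking $u_k=\bar U_k$.

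A weighted solve for $\tilde f$ minimizes $f(\bar U)+\frac12\int\overline{\Lambda(U-Z)^2}$ for known $\Lambda$ and $Z$. Put $1/\lambda=\overline{1/\Lambda}$. For fixed $\bar U=u$, the minimum is attained at $U=Z+\lambda(u-\bar Z)/\Lambda$ and equals $f(u)+\frac12\int\lambda(u-\bar Z)^2$. Minimizing in $u$ is one weighted solve for $f$. $\square$

EXAMPLE 3. *Directed maximum flow.*

**PROPOSITION 4.6.** *Consider a directed graph with a source, a sink and capacities $c_e>0$. From $k+1$ Laplacian systems and one path decomposition, one obtains a feasible flow whose value is within $3(1+k/K)^{-2}\sum_ec_e$ of the maximum.*

*Proof.* Let $f$ be minus the flow value on the subspace defined by conservation at the other nodes. Then (1) reduces to a Laplacian system. Apply (16) with $I_e=[0,c_e]$ and $R_e=1$, and decompose $X$ into paths and cycles conforming to its signs. For each arc in turn, remove its remaining violation by reducing paths and cycles through it. Each reduction moves arc flows towards zero, so it creates no new violation. The total loss of value is at most $\sum_e\operatorname{dist}(X_e,I_e)$, which is accounted for in (16). $\square$

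REMARK. For $m$ arcs of unit capacity, $k=\lceil m^{1/3}\rceil$ leaves a deficit $O(m^{1/3})$. After rounding to an integral flow, $O(m^{1/3})$ augmenting paths complete a maximum flow. The method of [12] uses $\tilde O(m^{3/7})$ Laplacian systems, while [8] reaches the exponent $1/3$ with nonlinear subproblems. This is a comparison of iteration counts: in sequential running time, the almost-linear algorithm of [4] is faster.

## 5. Optimality of the rate

The exponent in Theorem 4.3 cannot be improved by a deterministic method, even for linear feasibility problems.

**THEOREM 5.1.** *Let $H=L^2(0,1)$ and $k\ge1$. For every deterministic $k$-step method there is a closed affine subspace $\mathcal A$ meeting $\mathcal B$ such that, when $f$ is the indicator function of $\mathcal A$, either $\bar u\notin\mathcal A$ or $V(\bar u)\ge1/(8(k+1)^2)$. In particular, for every $R>0$,*

$$f(\bar u)+R\,V(\bar u)\ge\inf_{\mathcal B}f+\frac R{8(k+1)^2}.$$

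*Proof.* Starting from $G_0=(0,1)$, we shall split each $G_{j-1}$, $j\ge1$, into three sets $A_j,B_j,G_j$ with

$$|A_j|=|B_j|=\frac1{4j(j+1)},\qquad|G_j|=\frac{j+2}{2(j+1)}.$$

For any such choice, put $\phi_0=\frac12$ and, for $j\ge1$,

$$\phi_j=\frac j{j+1}1_{G_{j-1}}-\frac{j+1}{j+2}1_{G_j},\qquad\psi_j=1_{A_j}-1_{B_j}.$$

For $j\ge1$, the functions $\phi_j$ and $\psi_j$ are orthogonal, have mean zero, and are supported in $G_{j-1}$, where all the earlier ones are constant. The whole family is therefore orthogonal. Define $e_j=\phi_j+\psi_{j+1}$ for $j\ge0$, and

$$\mathcal A_i=\tfrac12e_0+\operatorname{span}\{e_1,\dots,e_{i-1}\},\qquad\mathcal A=\overline{\textstyle\bigcup_i\mathcal A_i}.$$

Every element of $\mathcal A$ has integral $1/4$. The sum $\frac12\sum_{j\ge0}e_j$ telescopes to the characteristic function of $\bigcup_jA_j$, so $\mathcal A$ meets $\mathcal B$.

*Choice of the sets.* Using $(L)$, split $G_{j-1}$ so that every function submitted at a stage $i\le j$ has the same mean on $A_j$, $B_j$ and $G_j$. Continue with this rule for all $j$ after the method has stopped. A function submitted at stage $i$ then has one common mean on all the sets $A_j,B_j,G_j$ with $j\ge i$.

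At stage $i\le k$, answer with the minimizer $u_i$ of $\frac12\int\lambda_iu^2-\langle b_i,u\rangle$ over $\mathcal A_i$. This involves only sets of index at most $i$. We claim that $u_i$ also minimizes over $\mathcal A$. On $G_{i-1}$ we have $u_i=\alpha+\alpha'\psi_i$ for some constants $\alpha,\alpha'$. For $j\ge i$, both $e_j$ and $u_ie_j$ are finite combinations of characteristic functions of sets of index at least $i$. If $\bar\lambda$ and $\bar b$ are the common means of $\lambda_i$ and $b_i$ on those sets, then

$$\langle\lambda_iu_i-b_i,e_j\rangle=\int\big(\bar\lambda(\alpha+\alpha'\psi_i)-\bar b\big)e_j=0.$$

This proves the claim, so all answers are correct for $\mathcal A$.

*The output.* Suppose $\bar u\in\mathcal A$. Since $\bar u$ was submitted at stage $k+1$, it is orthogonal to $\psi_j$ for all $j\ge k+1$. Its coefficients along $e_k,e_{k+1},\dots$ thus vanish, and $\bar u\in\mathcal A_k$. Put $T=(k+1)(k+2)$ and

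$$\zeta=1+\sum_{j=1}^k\big(j(j+1)+T\big)1_{B_j},\qquad w_j=\int_{B_j}(\zeta-1)=\frac14\Big(1+\frac T{j(j+1)}\Big).$$

Then $0\le\zeta-1\le2(k+1)^2$ and $\sum_{j=i+1}^kw_j=\frac14\big(\frac T{i+1}-i-2\big)$. Substituting these values, we find

$$\langle\zeta,e_0\rangle=\frac12+\frac12\sum_{j=1}^kw_j-w_1=0,$$

$$\langle\zeta,e_i\rangle=\frac i{i+1}\,w_i-\frac1{(i+1)(i+2)}\sum_{j=i+1}^kw_j-w_{i+1}=0\qquad(1\le i<k).$$

Thus $\zeta\perp\bar u$, and

$$\frac14=\int\bar u=-\int(\zeta-1)\bar u\le2(k+1)^2\,V(\bar u).\qquad\square$$

REMARK. Both lower bounds use the absence of atoms and the determinism of the method. Theorem 5.1 settles the best order that a deterministic method can guarantee on all probability spaces. It makes no assertion about randomized methods, or about a fixed finite dimension, where interior-point methods eventually converge faster.
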